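# Performance Limits of ReProCS with a Correlated Background: Whitening Halfway Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive projected compressed sensing (ReProCS) separates a stream $M_t=L_t+S_t$ into an $r$-dimensional background and sparse outliers, and refreshes its subspace estimate by PCA on mini-batches of recovered frames. Zhan, Vaswani and Qiu analyzed it for an autoregressive background with parameter $b\le0.4$. They noted that a known $b$ would allow PCA on the whitened frames $\hat L_t-b\hat L_{t-1}$. We ask what the best use of $b$ is, and show that it is to whiten halfway. Let $\tau=1/(1-b)$, and let each pixel be corrupted in up to a fraction $\rho<1$ of the frames. For a Gaussian background of large rank, as $b\to1$, half-whitened ReProCS locally divides its squared error by $e$ once every
$$(1+o(1))\,\frac{\rho}{1-\rho}\cdot\frac{\pi^2r\tau}{2\log^2\tau}$$
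frames. No mini-batch rule that selects its estimate from the span of the recovered frames has a better worst-case constant, even if it knows the true subspace. Ordinary PCA and full whitening both need at least order $r\tau$ frames.

## I. Introduction

In recursive robust PCA, the frames of a video are split into a low-dimensional background and a sparse foreground as they arrive. ReProCS [2] locates the foreground by sparse recovery, fills in the hidden pixels from its current subspace estimate, and periodically applies PCA to the completed frames. The error of one estimate thus becomes the noise seen by the next.

Zhan, Vaswani and Qiu [1] allowed the background to follow an autoregressive (AR) model. Their algorithm ignores the AR parameter $b$, and they mention differencing as an option when $b$ is known. This raises two questions. Which temporal filter should precede the PCA step? How much does correlation cost once the best filter is used?

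*Contribution:* We prove three results.

1. We introduce half-whitening and prove local linear convergence for every $b<1$ and every $\rho<1$. Neither the batch length nor the outlier fraction depends on the condition number $f$ of the background.
2. We prove a matching lower bound, including the constant, for all updates that stay in the span of the initial estimate and the recovered frames.
3. We prove that both options considered in [1] lose a factor of order $\log^2\tau$. Without damping, they diverge on batches shorter than $cr\tau$.

The closest later result for an AR background is [3]. It removes the assumption that [1] makes on intermediate estimates, but takes $b\le0.1$ and a batch length that grows polynomially with the target accuracy. For independent coefficients, NORST [4], [5] uses batches of $Cf^2r\log n$ frames and tolerates a row outlier fraction $c/f^2$. The same fill-in iteration is studied for independent data with randomly missing entries in [6]. Mixing-time lower bounds for regression on general Markov data appear in [7]. We know of no earlier lower bound on the cost of correlation for ReProCS.

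Two ideas are borrowed. The square-root rule has a classical counterpart in minimax matched filtering [8], [9]. Lower bounds under a linear span assumption are standard in optimization [10].

## II. Notation and Background

### A. Notation

We write $B'$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\circ$ for the entrywise product. The matrix with columns $x_t$ is $[x_t]_t$, and $I_T$ consists of the columns of $I$ indexed by $T$. A basis matrix has orthonormal columns. The symbol $\int\psi$ means the average of $\psi$ over $[-\pi,\pi]$, and $\mathrm{Toep}(\psi)$ is the Toeplitz matrix with symbol $\psi$.

**Definition 2.1.** For $0\le b<1$, let
$$\tau=\frac1{1-b},\qquad\sigma^2=\frac1{1-b^2},\qquad h(\omega)=\frac1{|1-be^{i\omega}|},\qquad\ell=\int h .$$
Let $R=\mathrm{Toep}(h^2)$, so that $R_{tj}=\sigma^2b^{|t-j|}$.

We have $\tau/2\le\sigma^2\le\tau$. Parseval's identity gives $\ell=\sum_{j\ge0}\binom{2j}{j}^2(b/4)^{2j}$, so $\ell\ge1$ and $\ell=\frac1\pi\log\tau+O(1)$. From $h^{-2}=(1-b)^2\cos^2(\omega/2)+(1+b)^2\sin^2(\omega/2)$ we get
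$$h\le\tau,\qquad h(\omega)\le\frac1{(1+b)\sin(|\omega|/2)}\le\frac\pi{|\omega|}.\tag{1}$$

### B. Compressive sensing result

**Theorem 2.2 ([11]).** Suppose that $x$ is $s$-sparse, $\|y-\Psi x\|\le\xi$, and $\Psi$ has restricted isometry constant $\delta_{2s}\le0.1$. Then any minimizer $\hat x$ of $\|\cdot\|_1$ subject to $\|y-\Psi\hat x\|\le\xi$ satisfies $\|\hat x-x\|\le6\xi$.

### C. Results from linear algebra

By the Schur product theorem, $V\circ X\succeq V\circ Y$ whenever $V\succeq0$ and $X\succeq Y$. Cauchy–Schwarz gives $\mathrm{Toep}(1/\psi)^{-1}\preceq\mathrm{Toep}(\psi)$ for $\psi>0$. It also gives the Gauss–Markov inequality: for $\Sigma\succ0$ and $A$ of full row rank,
$$z'\Sigma z\ge(Az)'(A\Sigma^{-1}A')^{-1}(Az).\tag{2}$$

The next two lemmas are proved in the Appendix.

**Lemma 2.3.** Let $R$ be $m\times m$, with $m\ge2$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Let $\mathcal D$ be the tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$.

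1. $\frac14\le\lambda_{j+1}\le\min(\tau,m/j)^2$, and $R^{-1}\preceq(1-b)^2I+\mathcal D$.
2. $(R^{1/2})_{tt}\ge\ell$ for every $t$, and $\operatorname{tr}R^{1/2}\le m\ell+\tau$.
3. $\sum_j\min(\sqrt{\lambda_j},h_0)\ge m(\ell-\log(\tau/h_0))$ for $0<h_0\le\tau$.

**Lemma 2.4.** Let $P$ be an $n\times r$ basis matrix and $\Phi=I-PP'$. Let $X$ be $r\times m$ with $r$th singular value $\varsigma>0$, and let $Q$ project onto its row space. If $w=\|W\|_F\le\varsigma/4$, then the top $r$ left singular vectors of $PX+W$ have the same span as $P+D_+$, where $P'D_+=0$ and
$$\|D_+X-\Phi WQ\|_F\le6w^2/\varsigma .$$

### D. High probability tail bounds

Let $N$ be an $r\times m$ standard Gaussian matrix and let $u\ge1$. Facts (G1) and (G2) are Gaussian concentration and isoperimetry [12]. Fact (G3) follows from concentration and Gordon's comparison inequalities [13].

- **(G1)** If $\varphi\ge0$ is $a$-Lipschitz, then $|\varphi(N)-(\mathbf E\varphi^2)^{1/2}|\le2au$ with probability (w.p.) at least $1-2e^{-u^2/2}$.
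- **(G2)** If a set has probability at least $e^{-u^2/2}$, then $N$ is within Frobenius distance $2u$ of it w.p. at least $1-e^{-u^2/2}$.
- **(G3)** For $\Theta\succeq0$, the square roots of all eigenvalues of $N\Theta N'$ are within $\|\Theta\|^{1/2}(\sqrt r+2u)$ of $\sqrt{\operatorname{tr}\Theta}$ w.p. at least $1-2e^{-u^2/2}$.

**Theorem 2.5 ([14]).** A stationary Markov chain on $\{0,1\}$ with mean $q_0$ and second eigenvalue $\beta\in[0,1)$ satisfies
$$\mathbf P\Big(\sum_{t=1}^\alpha x_t\ge(q_0+\delta)\alpha\Big)\le\exp\Big(-2\,\frac{1-\beta}{1+\beta}\,\alpha\delta^2\Big).$$

## III. Problem Definition

### A. Signal Model

We observe $M_t=L_t+S_t\in\mathbb R^n$ in $K$ consecutive batches of $\alpha$ frames. Given an initial subspace estimate, the goal is to recover each frame on arrival and to improve the estimate after each batch.

**Signal Model 3.1.** The background is $L_t=Pa_t$, where $P$ is a fixed $n\times r$ basis matrix. The coefficients are stationary and satisfy
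$$a_t=ba_{t-1}+\nu_t,\qquad\nu_t\ \text{i.i.d.}\ \mathcal N(0,\Lambda),\qquad\lambda^-:=\lambda_{\min}(\Lambda)>0 .$$
The supports $T_t$ of the $S_t$ are deterministic, with $|T_t|\le s$. The nonzero entries of $S_t$ are arbitrary numbers of magnitude at least $S_{\min}$.

### B. Measuring denseness and subspace error

As in [1], let $\kappa_s(P)=\max_{|T|\le s}\|I_T'P\|$.

**Assumption 3.2.** We have $\kappa_{2s}(P)\le0.3$. In each batch, every pixel belongs to at most $(1-\kappa_s^2(P))\rho\alpha$ supports, where $0<\rho<1$.

Let $\hat P_k$ be the estimate after batch $k$. Write $\operatorname{span}(\hat P_k)=\operatorname{span}(P+D_k)$ with $P'D_k=0$, and put
$$d_k=\|D_k\Lambda^{1/2}\|_F .$$
If no such $D_k$ exists, set $d_k=\|D_k\|=\infty$. The singular values of $D_k$ are the tangents of the principal angles, so $\|\hat P_k\hat P_k'-PP'\|\le\|D_k\|\le d_k/\sqrt{\lambda^-}$.

## IV. The Algorithm and Its Performance Guarantee

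### A. Filtered ReProCS

**Algorithm 1.** The parameters are a noise bound $\xi>0$, a whitening exponent $\gamma\in[0,1]$, a step size $\mu\in(0,1]$ and a guard length $g$. In batch $k$, let $\hat\Phi=I-\hat P_{k-1}\hat P_{k-1}'$.

1. For each frame, minimize $\|x\|_1$ subject to $\|\hat\Phi(M_t-x)\|\le\xi$. Let $\hat T_t$ index the entries of the solution with magnitude above $7\xi$.
2. Let $\hat S_t$ minimize $\|\hat\Phi(M_t-x)\|$ over $x$ supported on $\hat T_t$. Output $\hat L_t=M_t-\hat S_t$.
3. Retain the last $m=\alpha-g$ frames of the batch. Let $\hat P_k$ consist of the top $r$ left singular vectors of
$$\big[\hat L_t-(1-\mu)\hat\Phi\hat L_t\big]_t\;R^{-\gamma/2}.$$

With $\gamma=0$, $\mu=1$ and $g=0$, this is ReProCS with all $r$ directions re-estimated, as in [4]. Changing to $\gamma=1$ gives PCA on the differences $\hat L_t-b\hat L_{t-1}$, together with the first frame scaled by $1/\sigma$. We call $\gamma=\frac12$ *half-whitening*.

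**Definition 4.1.** A *span rule* replaces step 3 by any choice of an $r$-dimensional subspace of $\operatorname{span}(\hat P_0,\hat L_1,\dots,\hat L_{k\alpha})$. The choice may use any information, including $P$, except future innovations. The rule is *memoryless* if its subspace lies in the span of the recovered frames of batch $k$.

Algorithm 1 uses a span rule, which is memoryless when $\mu=1$.

### B. Main Results

Define
$$\theta=\frac{r\sigma^2}{\alpha\ell^2},\qquad t_*=\frac\rho{1-\rho}\cdot\frac{r\sigma^2}{\ell^2},\qquad\Gamma=\max_{0\le x\le\rho}\big[(1-\mu+\mu x)^2+\mu^2\theta x(1-x)\big].$$

**Theorem 4.2 (half-whitening).** For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Assume Model 3.1 and Assumption 3.2, and let $0<\eta\le\frac12$. Run Algorithm 1 with $\gamma=\frac12$ and $g=\lceil\tau\log(3Kr/\eta)\rceil$. Suppose that

1. $\theta\le1/\epsilon$ and $\Gamma+\epsilon\le1$;
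2. $\alpha\ge C_\epsilon\tau\big(r/\ell^3+\sqrt r\log(Kr/\eta)\big)$;
3. $d_0\le\sqrt{\lambda^-}/(C_\epsilon\tau)$;
4. $d_0\sigma\big(\sqrt r+\sqrt{2\log(3K\alpha/\eta)}\big)\le\xi\le S_{\min}/14$.

Then, w.p. at least $1-\eta$, for every $k\le K$ and every $t$ in batch $k$,
$$\hat T_t=T_t,\qquad d_k^2\le(\Gamma+\epsilon)d_{k-1}^2,\qquad\|\hat L_t-L_t\|\le2\xi(\Gamma+\epsilon)^{(k-1)/2}.$$

In the lower bounds, step 2 is given the true supports. An *instance* consists of $P$, the supports and $\hat P_0$, with $\Lambda=I$, such that Assumption 3.2 holds.

**Theorem 4.3 (all span rules).** For $\rho,\epsilon\in(0,1)$ there are $\tau_0,c>0$ with the following property. Let $\tau\ge\tau_0$, $\alpha\ge r\ge\tau^6$, $K\ge1$ and $\zeta>0$. There is an instance with $D_0'D_0=\zeta^2I$ on which every span rule satisfies the following w.p. at least $1-K\alpha^2e^{-cr^{1/3}}$. For every $k\le K$ such that $\max_{j<k}\|D_j\|\le c$,
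$$d_k^2\ge\big(1+(1+\epsilon)\alpha/t_*\big)^{-k}d_0^2 .\tag{3}$$
If the rule is memoryless, then also
$$d_k^2\ge\big[(1-\epsilon)(\rho^2+\theta\rho(1-\rho))\big]^kd_0^2 .\tag{4}$$

**Theorem 4.4 (no whitening and full whitening).** For $\rho\in(0,1)$ there are $\tau_0,c>0$ with the following property. Let $\tau\ge\tau_0$, $\alpha\ge r\ge\tau^6$ and $K\ge1$. Run Algorithm 1 with $\gamma\in\{0,1\}$, $g=0$ and any $\mu$. For every sufficiently small $\zeta$, there is an instance with $D_0'D_0=\zeta^2I$ on which, w.p. at least $1-K\alpha^2e^{-cr^{1/3}}$,
$$d_k^2\ge\tfrac12\big[(1-\mu)^2+c\mu^2r\tau/\alpha\big]^kd_0^2\qquad(k\le K).$$

### C. Discussion

*The bounds match.* There are two useful choices of step size:
$$\Gamma=\begin{cases}(1+\alpha/t_*)^{-1}&\text{if }\theta\ge1\text{ and }\mu=1/(1-\rho+\theta\rho),\\ \rho^2+\theta\rho(1-\rho)&\text{if }\theta\le(1+\rho)/\rho\text{ and }\mu=1.\end{cases}$$
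In both cases, the quadratic defining $\Gamma$ has nonnegative derivative at $0$ and at $\rho$, so its maximum is at $\rho$. These are the rates in (3) and (4). For fixed $\theta$, condition 2 of Theorem 4.2 holds once $b$ is close to $1$, provided $r\ge\tau^6$ and $K/\eta$ is polynomial in $r$.

Taking $\theta$ to be a large constant makes $\alpha/t_*$ small. The optimal worst-case decay of the squared error after $t$ frames is therefore
$$\exp\big(-(1+o(1))\,t/t_*\big),\qquad t_*\sim\frac\rho{1-\rho}\cdot\frac{\pi^2r\tau}{2\log^2\tau}.$$
For memoryless rules, the critical batch length is asymptotic to $\frac{1-\rho}{1+\rho}t_*$. Below it, even the best subspace in the span of a batch can be worse than the estimate used to recover that batch.

In Theorem 4.4, the bracket is at least $(1+\alpha/(cr\tau))^{-1}$ for every $\mu$. Both standard filters thus need at least $cr\tau$ frames per factor $e$. With $\mu=1$ they diverge when $\alpha<cr\tau$.

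*Finite parameters.* For every $b<1$, $r\ge1$ and $\rho<1$, Theorem 4.2 with $\mu=1$ gives the contraction factor $(1+\rho^2)/2$ when
$$\alpha\ge C_\rho\,\tau\Big(\frac r{\log^2(e\tau)}+\sqrt r\log\frac{Kr}\eta\Big).$$

*Limitations.* Theorem 4.2 is local and assumes a fixed subspace and Gaussian innovations. Its initial condition holds if $\|D_0\|\le(1-b)/(C_\epsilon\sqrt{rf})$, where $f$ is the condition number of $\Lambda$. In contrast, [4] allows a constant initial error and detects subspace changes.

The lower bounds need large rank and use $n=O(r^2\alpha^{2K})$ pixels, so they limit guarantees that are uniform in $n$. They concern span rules only. They do not cover methods that re-clean stored frames, fit each pixel on its visible frames, or update after every frame.

### D. Proof Outline

To first order, filtered PCA regresses the fill-in errors on the coefficients with weight matrix $R^{-\gamma}$. The weighted regressors have temporal covariance $R^{1-2\gamma}$, which is the identity at $\gamma=\frac12$. The variance of the update is then controlled by the number of occlusions, regardless of their timing. This gives Theorem 4.2.

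For Theorem 4.3, we give pixels occlusion durations that are spread log-uniformly between $1$ and $\tau$. The fill-in error then has a spectrum close to $1/|\omega|$. Inequality (2) limits how much of this error any linear combination of frames can cancel. For Theorem 4.4, a single duration suffices.

## V. Main Lemmas and Proof of Theorem 4.2

Fix a batch and write $D=D_{k-1}$, $d=d_{k-1}$ and $\Phi=I-PP'$. The index $t$ runs over the $m$ retained frames. Put
$$A=[a_t]_t=\Lambda^{1/2}\bar A,\qquad G=\bar AR^{-\gamma}\bar A',\qquad Z=R^{-\gamma}\bar A'G^{-1}.$$
Define the orthogonal projections $\Pi_t$ and the linearized update $\mathcal L$ by
$$\Pi_t=\Phi I_{T_t}(I_{T_t}'\Phi I_{T_t})^{-1}I_{T_t}'\Phi,\qquad\mathcal L(D)=\big[((1-\mu)I+\mu\Pi_t)Da_t\big]_t\,Z .$$

**Lemma 5.1 (linearization).** Suppose that the supports are correct and $\|D\|\le0.01$. Then every frame of the batch satisfies $\|\hat L_t-L_t\|\le2\|Da_t\|$. If also $\chi:=\|DA\|_F/\sqrt{\lambda_{\min}(G)}\le\sqrt{\lambda^-}/24$, then, for an absolute constant $C$,
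$$\|D_k\Lambda^{1/2}-\mathcal L(D)\|_F\le C\big(\|D\|\chi+\chi^2/\sqrt{\lambda^-}\big).$$

**Lemma 5.2 (contraction).** Under the hypotheses of Theorem 4.2, for any fixed $D$, w.p. at least $1-\eta/(3K)$,
$$G\succeq\tfrac m2I,\qquad\|DA\|_F\le2\sqrt{m\tau}\,d,\qquad\|\mathcal L(D)\|_F^2\le(\Gamma+\epsilon/2)d^2 .$$

*Proof of Theorem 4.2.* First run the algorithm with the true supports. Its estimates depend only on the retained blocks of coefficients.

By the Markov property, the relative entropy between the joint law of these blocks and the product of their marginals is
$$-(K-1)\tfrac r2\log(1-b^{2g+2})\le Kre^{-2g/\tau}.$$
By Pinsker's inequality, we may treat the blocks as independent at a cost of $\eta/3$ in probability.

Apply Lemma 5.2 to each block, conditionally on the earlier ones. As long as $d\le d_0$, we have $\chi\le3\sqrt\tau\,d$, and Lemma 5.1 applies. Its remainder is $O(\tau d^2/\sqrt{\lambda^-})=O(d/C_\epsilon)$. For large $C_\epsilon$, induction gives $d_k^2\le(\Gamma+\epsilon)d_{k-1}^2$ for all $k$, w.p. at least $1-2\eta/3$.

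Outside a further event of probability $\eta/3$, every frame has $\|\Lambda^{-1/2}a_t\|\le\sigma(\sqrt r+\sqrt{2\log(3K\alpha/\eta)})$. Since $\hat\Phi(P+D)=0$, this gives
$$\|\hat\Phi L_t\|\le\|Da_t\|\le\xi(\Gamma+\epsilon)^{(k-1)/2}.$$
Also, $\delta_{2s}(\hat\Phi)\le\kappa_{2s}^2(P)+\|D\|\le0.1$. By Theorem 2.2, the error in step 1 is at most $6\xi$, so thresholding returns $T_t$. By induction, the actual run coincides with the run on true supports. The bound on $\hat L_t-L_t$ follows from Lemma 5.1. ∎

## VI. Proofs of Lemmas 5.1 and 5.2

### A. Proof of Lemma 5.1

Write $T=T_t$. Both $I_T'\Phi I_T$ and $I_T'\hat\Phi I_T$ dominate $0.9I$, and $\|\hat\Phi-\Phi\|\le\|D\|$. Least squares and $\hat\Phi L_t=-\hat\Phi Da_t$ give
$$e_t:=\hat L_t-L_t=I_T(I_T'\hat\Phi I_T)^{-1}I_T'\hat\Phi Da_t .$$
This proves the first claim.

Step 3 uses the frames $L_t+\tilde e_t$, where $\tilde e_t=e_t+(1-\mu)\hat\Phi(Da_t-e_t)$. The vector $\hat\Phi(Da_t-e_t)$ is an orthogonal projection of $Da_t$, so $\|\tilde e_t\|\le3\|Da_t\|$. Replacing each $\hat\Phi$ by $\Phi$ gives
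$$\|\Phi\tilde e_t-((1-\mu)I+\mu\Pi_t)Da_t\|\le C\|D\|\,\|Da_t\|.\tag{5}$$

Let $F=R^{-\gamma/2}$, so that $\|F\|\le2$. Apply Lemma 2.4 to $X=AF$ and $W=[\tilde e_t]_tF$. Here $w\le6\|DA\|_F$ and $\varsigma^2\ge\lambda^-\lambda_{\min}(G)$. Multiplying on the right by the pseudoinverse of $\bar AF$ gives
$$\|D_k\Lambda^{1/2}-[\Phi\tilde e_t]_tZ\|_F\le216\chi^2/\sqrt{\lambda^-}.$$
Now use (5) and $\|Z\|\le2/\sqrt{\lambda_{\min}(G)}$. ∎

### B. Proof of Lemma 5.2

By scaling, assume that $\bar D=D\Lambda^{1/2}$ has $\|\bar D\|_F=1$. Choose $\delta\le1/8$ small in terms of $\epsilon$, and define $u$ by $e^{-u^2/2}=\eta\delta/(30K)$. For large $C_\epsilon$, we have $m\ge(1-\delta)\alpha$, and $\tau r/(m\ell^3)$ and $\tau\sqrt r\,u^2/m$ are as small as we wish in terms of $\delta$.

Write $\bar A=NR^{1/2}$ with $N$ standard Gaussian. Since $\gamma=\frac12$,
$$G=NR^{1/2}N',\qquad Z=N'G^{-1}.$$
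Let $\bar\Pi=m^{-1}\sum_t\Pi_t$ and $\Pi_t^\circ=\Pi_t-\bar\Pi$. We have $\Pi_t\preceq\Phi I_{T_t}I_{T_t}'\Phi/(1-\kappa_s^2)$, so the eigenvalues of $\bar\Pi$ lie in $[0,\min(1,\rho+2\delta)]$. Define
$$\mathcal S(N)=\big[\Pi_t^\circ\bar D(NR^{1/2})_t\big]_t,\qquad Y=\mathcal S(N)N',\qquad B=(1-\mu)I+\mu\bar\Pi,$$
where $(\cdot)_t$ denotes column $t$. Then $\mathcal L(D)=B\bar D+\mu YG^{-1}$.

*Step 1: the Gram matrix.* Truncate the eigenvalues of $R^{1/2}$ at $h_0=\tau e^{-\delta\ell}$ to obtain $\Theta\preceq R^{1/2}$. By Lemma 2.3, $\operatorname{tr}\Theta\ge(1-\delta)m\ell$. Since $h_0\le\tau\min(1,2/(\delta\ell)^2)$, we have $h_0(\sqrt r+2u)^2\le\delta^2m\ell$. Thus (G3) gives
$$G\succeq\lambda_GI,\qquad\lambda_G:=(1-4\delta)m\ell\ge m/2 .$$
By (G1) and Lemma 2.3,
$$\operatorname{tr}\bar DG\bar D'\le(\sqrt{m\ell+\tau}+2u\sqrt\tau)^2\le(1+\delta)m\ell .$$
The matrix $\Delta=I-\lambda_GG^{-1}$ satisfies $\Delta^2\preceq\Delta\preceq G/\lambda_G-I$, so $\|\bar D\Delta\|_F^2\le10\delta$. From
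$$\mathcal L(D)=(B\bar D+\mu Y/\lambda_G)\,\lambda_GG^{-1}+B\bar D\Delta$$
we obtain
$$\|\mathcal L(D)\|_F\le\varphi(N)+\sqrt{10\delta},\qquad\varphi(N):=\|B\bar D+\mu Y/\lambda_G\|_F .\tag{6}$$

*Step 2: the second moment.* Since $\sum_t\Pi_t^\circ=0$,
$$\mathbf EY=\sum_t\big((R^{1/2})_{tt}-\ell\big)\Pi_t^\circ\bar D .$$
Lemma 2.3 therefore gives $\|\mathbf EY\|_F\le\tau$.

Each entry
$$Y_{ij}=\sum_{t,l,p}(\Pi_t^\circ\bar D)_{il}(R^{1/2})_{pt}N_{lp}N_{jt}$$
is a Gaussian quadratic form. If $Q$ is its coefficient matrix, its variance is $\|Q\|_F^2+\operatorname{tr}Q^2$. The first term is $\sigma^2\sum_{t,l}(\Pi_t^\circ\bar D)_{il}^2$. The second involves only the block $l=j$, and is at most $\sigma^2\sum_t(\Pi_t^\circ\bar D)_{ij}^2$. Since $\sum_t(\Pi_t^\circ)^2=m(\bar\Pi-\bar\Pi^2)$,
$$\mathbf E\|Y-\mathbf EY\|_F^2\le(r+1)\sigma^2m\operatorname{tr}\bar D'(\bar\Pi-\bar\Pi^2)\bar D .$$
Using $\theta\le1/\epsilon$, we conclude that
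$$\mathbf E\varphi^2\le\operatorname{tr}\bar D'\big[B^2+\mu^2\theta(\bar\Pi-\bar\Pi^2)\big]\bar D+O(\delta/\epsilon)\le\Gamma+O(\delta/\epsilon).\tag{7}$$

*Step 3: concentration.* The linear map $\mathcal S$ has norm at most $\tau$. Its column maps $\mathcal S_t$ have squared Hilbert–Schmidt norm at most $\tau$. The function
$$\psi(N)=\sup_{\|N_1\|_F\le1}\|\mathcal S(N_1)N'\|_F$$
is $\tau$-Lipschitz, and
$$\psi^2\le r\tau^2+\Big\|\sum_{t,j}(N'N-rI)_{tj}\,\mathcal S_t^*\mathcal S_j\Big\|_{\mathrm{HS}} .$$
The entries of $N'N-rI$ on and above the diagonal are uncorrelated, with variances $2r$ and $r$ respectively. The last norm thus has second moment at most $2r(m\tau)^2$.

Put $\Psi=\sqrt r\,\tau+2r^{1/4}\sqrt{m\tau}+2u\tau$. By (G1), the set
$$\mathcal G=\{\psi(N)\le\Psi,\ \|\bar DNR^{1/2}\|_F\le2\sqrt{m\tau}\}$$
has probability at least $1-4e^{-u^2/2}$. On $\mathcal G$ we also have $\|\mathcal S(N)\|_F\le\Psi$. The identity
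$$Y(N_1)-Y(N_2)=\mathcal S(N_1-N_2)N_1'+\mathcal S(N_2)(N_1-N_2)'$$
shows that $\varphi$ is $2\Psi/\lambda_G$-Lipschitz on $\mathcal G$.

By Markov's inequality, $\mathcal G\cap\{\varphi^2\le(1+\delta)\mathbf E\varphi^2\}$ has probability at least $\delta/2-4e^{-u^2/2}\ge e^{-u^2/2}$. Applying (G2) to this set gives, for $N\in\mathcal G$ outside an event of probability $e^{-u^2/2}$,
$$\varphi(N)\le\sqrt{(1+\delta)\mathbf E\varphi^2}+4u\Psi/\lambda_G\le\sqrt{(1+\delta)\mathbf E\varphi^2}+\delta .$$
Combine this with (6) and (7), and take $\delta$ small. The total failure probability is at most $9e^{-u^2/2}\le\eta/(3K)$. ∎

## VII. Main Lemmas and Proofs of Theorems 4.3 and 4.4

Fix $\delta$ small in terms of $\rho$ and, for Theorem 4.3, $\epsilon$. Then take $\tau_0$ large. Constants in $O(\delta)$ depend only on $\rho$, while $c$ and $C$ may also depend on $\delta$. Frames within a batch are numbered $1,\dots,\alpha$, and $A=[a_t]_t$ and $R$ now refer to the whole batch.

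Put $q_0=\rho-2\delta$, $q=(1-\delta)q_0$ and $v_0=q_0(1-q_0)$. For a random variable $\beta\in[0,b]$, define
$$(V_0)_{tj}=v_0\,\mathbf E\beta^{|t-j|},\qquad\Sigma_0=V_0\circ R,\qquad\Sigma_1=V_0\circ(R-\sigma^2\mathbf b\mathbf b'),$$
where $\mathbf b=(b,\dots,b^\alpha)'$.

Call a nonzero $r\times r$ matrix $H\succeq0$ *flat* if $\|H\|\le2\operatorname{tr}H/(\delta r)$. Sums of flat matrices are flat. For $J\succ0$, let $J^\flat=(J+\delta r^{-1}(\operatorname{tr}J)I)^{-1}$. By the harmonic mean inequality, $J^\flat$ is flat and
$$J^\flat\preceq J^{-1},\qquad\operatorname{tr}J^\flat\ge\frac{r^2}{(1+\delta)\operatorname{tr}J}.\tag{8}$$

**Lemma 7.1 (masks).** For each law of $\beta$, there is a distribution $p$ on at most $\alpha^2$ masks $x\in\{0,1\}^\alpha$ with the following properties. Each mask has at most $(\rho-\delta)\alpha$ ones, $\mathbf Ex_t=q$ for all $t$, and $V:=\operatorname{Cov}(x)\succeq(1-2\delta)V_0$.

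**Lemma 7.2 (fill-in noise).** Let $H$ be flat and determined before the batch. Then, w.p. at least $1-\alpha^2e^{-cr^{1/3}}$,
$$V\circ(A'HA)\succeq(1-3\delta)(\operatorname{tr}H)\Sigma_1\succ0 .$$

**Lemma 7.3 (information in a batch).** There is a law of $\beta$ for which, w.p. at least $1-e^{-cr}$,
$$\operatorname{tr}A\Sigma_1^{-1}A'\le(1+O(\delta))\frac{r^2}{\theta\rho(1-\rho)}.$$

**Lemma 7.4 (the standard filters).** Let $\gamma\in\{0,1\}$ and $\alpha\le r\tau$. There is a constant value of $\beta$ for which, w.p. at least $1-e^{-cr}$, the matrix $Z'\Sigma_1Z$ has at least $r/4$ eigenvalues of size at least $c\tau/\alpha$.

### A. The instance

Create one *exposed* pixel for each tuple $(l,x^1,\dots,x^K)$, where $l\le r$ and each $x^k$ is in the support of $p$. This pixel is corrupted in frame $t$ of batch $k$ exactly when $x_t^k=1$. Its row in $D_0$ has the entry $\zeta\sqrt{p(x^1)\cdots p(x^K)}$ in column $l$ and zeros elsewhere. Let $s\le r\alpha^{2K}$ be the number of exposed pixels.

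Add $rn_0$ pixels that are never corrupted, where $n_0=\lceil2s/\delta\rceil$. On them, $D_0$ vanishes and $P$ is a stack of $n_0$ copies of $I_r/\sqrt{n_0}$. On the exposed pixels, $P$ vanishes. Then $\kappa_{2s}^2(P)\le\delta$, so Assumption 3.2 holds, and $D_0'D_0=\zeta^2I$.

Call a vector on the exposed pixels *$k$-measurable* if its entries are $\sqrt{p(x^1)\cdots p(x^K)}$ times a function of $(l,x^1,\dots,x^k)$. Inner products of such vectors are sums over $l$ of expectations over independent masks.

Suppose that the columns of $D=D_{k-1}$ are $(k-1)$-measurable. Then $D'I_{T_t}I_{T_t}'D=qD'D$. Step 2 amounts to fitting coefficients $\hat a$ to the visible pixels, that is, to minimizing $\|a_t-\hat a\|^2+(1-q)\|D\hat a\|^2$. Hence, exactly,
$$\hat L_t=Pa_t+I_{T_t}I_{T_t}'DBa_t,\qquad B:=(I+(1-q)D'D)^{-1}.$$
The exposed parts of these frames are $k$-measurable, so the supposition propagates under every span rule.

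Splitting each mask into its mean and its fluctuation gives
$$\sum_tz_t\hat L_t=PAz+qDBAz+y_\perp(z).\tag{9}$$
Here $y_\perp(z)$ is orthogonal to all $(k-1)$-measurable vectors, and
$$\|y_\perp(z)\|^2=z'\Sigma z,\qquad\Sigma:=V\circ(A'BD'DBA).$$

### B. Proof of Theorem 4.3

Use the law of $\beta$ from Lemma 7.3. Take $c$ small enough that $\|D\|\le c$ implies
$$BD'DB\succeq(1-\delta)D'D,\qquad\|I-qB\|\le(1+\delta)(1-q).$$
If a flat $H\preceq D'D$ is determined before the batch, Lemmas 7.2 and 7.3 give
$$\operatorname{tr}A\Sigma^{-1}A'\le(1+O(\delta))\frac{r^2}{\theta\rho(1-\rho)\operatorname{tr}H}.\tag{10}$$
We use (10) once per batch for each claim. A union bound, after decreasing $c$, gives the stated probability.

*Proof of (3).* Let $\mathcal U_k=\operatorname{span}(\hat P_0,\hat L_1,\dots,\hat L_{k\alpha})$. We construct $J_k\succ0$ such that
$$\|y\|^2\ge v'J_k^{-1}v\quad\text{whenever }Pv+y\in\mathcal U_k\text{ and }P'y=0 .\tag{11}$$
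Start with $J_0=\zeta^{-2}I$.

An element $Pv+y$ of $\mathcal U_k$ is an element of $\mathcal U_{k-1}$ plus a vector of the form (9). Since $(P+D)qBAz\in\mathcal U_{k-1}$, we can write
$$v=v_1+(I-qB)Az,\qquad y=y_1+y_\perp(z),\qquad Pv_1+y_1\in\mathcal U_{k-1}.$$
Orthogonality gives $\|y\|^2\ge v_1'J_{k-1}^{-1}v_1+z'\Sigma z$. Applying (2) to the pair $(v_1,z)$ proves (11) with
$$J_k=J_{k-1}+(I-qB)A\Sigma^{-1}A'(I-qB).$$

By (11), $D'D\succeq J_{k-1}^{-1}$, so we may take $H=J_{k-1}^\flat$. Then (8) and (10) give
$$\operatorname{tr}J_k\le\Big(1+(1+O(\delta))\frac{1-\rho}{\theta\rho}\Big)\operatorname{tr}J_{k-1}.$$
Finally, $(1-\rho)/(\theta\rho)=\alpha/t_*$, and $d_k^2\ge\operatorname{tr}J_k^{-1}\ge r^2/\operatorname{tr}J_k$, with equality at $k=0$.

*Proof of (4).* If $d_k<\infty$, a memoryless rule has $P+D_k=[\hat L_t]_tZ$ for some matrix $Z$ with $AZ=I$. By (9) and (2),
$$D_k'D_k=q^2BD'DB+Z'\Sigma Z\succeq(1-\delta)q^2D'D+(A\Sigma^{-1}A')^{-1}.$$
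Define
$$H_0=\zeta^2I,\qquad H_k=(1-\delta)q^2H_{k-1}+(A\Sigma^{-1}A')^\flat .$$
By induction, $H_k$ is flat and $H_k\preceq D_k'D_k$. By (8) and (10),
$$\operatorname{tr}H_k\ge(1-O(\delta))\big(\rho^2+\theta\rho(1-\rho)\big)\operatorname{tr}H_{k-1}.\qquad∎$$

### C. Proof of Theorem 4.4

Use the instance above, with $\beta$ from Lemma 7.4 if $\alpha\le r\tau$, and with $\beta=0$ otherwise. In this instance, $\Pi_t=I_{T_t}I_{T_t}'$. By Lemma 5.1, as $\zeta\to0$, the matrices $D_k/\zeta$ converge almost surely to the iterates $\dot D_k=\mathcal L(\dot D_{k-1})$. The splitting used in (9) gives
$$\dot D_k'\dot D_k=(1-\mu+\mu q)^2\dot D_{k-1}'\dot D_{k-1}+\mu^2Z'\big(V\circ(A'\dot D_{k-1}'\dot D_{k-1}A)\big)Z .$$

If $\alpha>r\tau$, the first term suffices, because $(1-\mu+\mu q)^2\ge(1-\mu)^2+\mu^2q^2$.

Otherwise, Lemmas 7.2 and 7.4 give flat matrices $H_k\preceq\dot D_k'\dot D_k$ with $H_0=I$ and
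$$H_k=(1-\mu)^2H_{k-1}+c\mu^2(\tau/\alpha)(\operatorname{tr}H_{k-1})Q_k,$$
where $Q_k$ is a projection of rank at least $r/4$ determined by batch $k$. Take traces, and then take $\zeta$ small. ∎

## VIII. Proofs of Lemmas 7.1–7.4

The symbol of $(\beta^{|t-j|})$ is at least $(1-\beta)/(1+\beta)\ge1/(2\tau)$. Thus $V_0\succeq v_0I/(2\tau)$. The row sums of $V_0$ are at most $2v_0\tau$. The matrix $R-\sigma^2\mathbf b\mathbf b'$ is the covariance of a coefficient path given the past, and its diagonal entries are at least $1$. Consequently,
$$\Sigma_1\succeq\frac{v_0}{2\tau}I,\qquad\Sigma_0\succeq\frac{v_0}4I,\qquad\Sigma_0-\Sigma_1\succeq0,\qquad\operatorname{tr}(\Sigma_0-\Sigma_1)\le v_0\tau^2 .\tag{12}$$

### A. Proof of Lemma 7.1

Draw $\beta$, and then draw a stationary binary Markov chain with mean $q_0$ and second eigenvalue $\beta$. The resulting mask has covariance $V_0$. Call it bad if it has more than $(\rho-\delta)\alpha$ ones. By Theorem 2.5, this has probability $p_0\le e^{-\delta^2\alpha/\tau}$. Since $\alpha\ge\tau^6$, we have $\alpha p_0\le\delta v_0/(2\tau)$ for large $\tau_0$.

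Delete the bad masks. For each $t$, add mass $\mathbf E[x_t;\text{bad}]$ to the mask whose only one is at $t$. Multiply all masses by $1-\delta$, and put the remaining mass on the zero mask. Every coordinate now has mean $q$, and the covariance dominates
$$(1-\delta)(V_0-\alpha p_0I)\succeq(1-2\delta)V_0 .$$
Carathéodory's theorem reduces the support to at most $\alpha^2$ masks while preserving the first two moments. ∎

### B. Proof of Lemma 7.2

Normalize $\operatorname{tr}H=1$ and condition on the past, whose last coefficient vector we call $a_0$. Let $X=A'HA$. Its conditional mean is
$$\bar X=R-\sigma^2\mathbf b\mathbf b'+(a_0'Ha_0)\mathbf b\mathbf b'.$$
Put $y_t=H^{1/2}a_t/\sqrt{\bar X_{tt}}$. Each vector $y=y_t\pm y_j$ is Gaussian, with covariance a multiple of $H$. By flatness, this covariance has norm at most $2\mathbf E\|y\|^2/(\delta r)$.

Let $\epsilon_1=\delta/(4\tau^2)$. By (G1), $\|y\|^2$ is within a factor $1\pm\epsilon_1$ of its mean, except w.p. at most $2e^{-cr/\tau^4}\le2e^{-cr^{1/3}}$. Polarization and a union bound give
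$$|X_{tj}-\bar X_{tj}|\le\epsilon_1\sqrt{\bar X_{tt}\bar X_{jj}}\qquad\text{for all }t,j .$$
The row sum bound yields $V_0\circ(X-\bar X)\succeq-2v_0\tau\epsilon_1\operatorname{diag}\bar X$. Also, $V_0\circ\bar X\succeq\frac{v_0}{2\tau}\operatorname{diag}\bar X$. Hence
$$V_0\circ X\succeq(1-\delta)V_0\circ\bar X\succeq(1-\delta)\Sigma_1 .$$
Now use $V\succeq(1-2\delta)V_0$. ∎

### C. Proof of Lemma 7.3

Let $\lambda_0=2\log(1/b)$. Draw $\lambda$ log-uniformly from $[\lambda_0,1/\delta]$, and put $\beta=e^{-\lambda}/b\le b$. The normalizing constant of this law is $\ell_1=\log(1/(\delta\lambda_0))$, and $\ell_1/(\pi\ell)\to1$ as $\tau\to\infty$.

We have $(\Sigma_0)_{tj}=v_0\sigma^2\mathbf Ee^{-\lambda|t-j|}$. By Poisson summation, the symbol of $(e^{-\lambda|t-j|})$ is at least $2\lambda/(\lambda^2+\omega^2)$. Put $\psi(\omega)=|\omega|+2\lambda_0$. The inequality $\arctan x\ge\pi x/(\pi+2x)$ gives
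$$\int_{\lambda_0}^{1/\delta}\frac{2\,d\lambda}{\lambda^2+\omega^2}\ge\frac2{|\omega|}\arctan\frac{|\omega|}{\lambda_0}-2\delta\ge\frac{(1-4\delta)\pi}{\psi(\omega)}.$$
Therefore
$$\Sigma_0^{-1}\preceq(1+O(\delta))\frac\ell{v_0\sigma^2}\,\mathrm{Toep}(\psi).$$

By (1), $|\omega|h^2\le\frac2{1+b}(1+|\omega|)h\le\frac2{1+b}(h+\pi)$. Since $\lambda_0\sigma^2=O(1)$, we get $\int h^2\psi\le\ell+O(1)$. Writing $\psi_j$ for the Fourier coefficients of $\psi$,
$$\operatorname{tr}\big(R\,\mathrm{Toep}(\psi)\big)=\sum_j(\alpha-|j|)_+\sigma^2b^{|j|}\psi_j\le\alpha\int h^2\psi+O(\tau^3)\le(1+\delta)\alpha\ell .$$
Thus $\operatorname{tr}R\Sigma_0^{-1}\le(1+O(\delta))\alpha\ell^2/(v_0\sigma^2)$.

By (12),
$$\operatorname{tr}R(\Sigma_1^{-1}-\Sigma_0^{-1})\le\|R\|\,\|\Sigma_1^{-1}\|\,\|\Sigma_0^{-1}\|\operatorname{tr}(\Sigma_0-\Sigma_1)\le8\tau^5/v_0 .$$
Because $\alpha\ge\tau^6$, this is at most $8/\ell^2$ times the preceding bound.

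Finally, the rows of $A$ are independent $\mathcal N(0,R)$ vectors. Applying (G1) to $\|A\Sigma_1^{-1/2}\|_F$ gives $\operatorname{tr}A\Sigma_1^{-1}A'\le(1+\delta)r\operatorname{tr}R\Sigma_1^{-1}$ w.p. at least $1-e^{-cr}$. The claim follows from $r\alpha\ell^2/\sigma^2=r^2/\theta$. ∎

### D. Proof of Lemma 7.4

By (12), at most $8\tau^2\le r/4$ eigenvalues of $\Sigma_0-\Sigma_1$ exceed $v_0/8$. So $\Sigma_1$ dominates $\Sigma_0/2$ minus a matrix of rank at most $r/4$. It suffices to find $r/2$ eigenvalues of $Z'\Sigma_0Z$ that are at least $c\tau/\alpha$.

Write $A=NR^{1/2}$, and use (G3) with $u=\sqrt r$ throughout. Remove the top $\lfloor r/2\rfloor$ eigendirections of $R$. By Lemma 2.3, the remainder has trace $O(\alpha^2/r)$ and norm $O(\alpha^2/r^2)$. Hence
$$AA'\text{ has at least }r/2\text{ eigenvalues of size at most }C\alpha^2/r .\tag{13}$$

*Case 1: $\alpha\le40r$.* Take $\beta=0$, so that $\Sigma_0=v_0\sigma^2I$. By (2), $Z'Z\succeq(AA')^{-1}$. The claim follows from (13).

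*Case 2: $\alpha>40r$ and $\gamma=1$.* Again take $\beta=0$. Here
$$Z'Z=(NN')^{-1}NR^{-1}N'(NN')^{-1}.$$
By Lemma 2.3, at least $\lfloor\alpha/2\rfloor\ge20r$ eigenvalues of $R^{-1}$ are at least $1/4$. Thus $NR^{-1}N'\succeq c\alpha I$. Also $\|NN'\|\le16\alpha$, so $Z'Z\succeq(c/\alpha)I$.

*Case 3: $\alpha>40r$ and $\gamma=0$.* Put $a=\alpha/r\le\tau$ and $\beta=1-1/a\le b$. Let $U=(4a^{-2}I+\mathcal D)^{-1}$. Lemma 2.3, applied with the AR parameters $b$ and $\beta b$, gives
$$R\succeq U,\qquad\Sigma_0\succeq c(\tau/a)U .$$
The $j$th smallest eigenvalue of $\mathcal D$ is at most $(\pi j/\alpha)^2$, so $U$ has $16r$ eigenvalues of size at least $ca^2$. The eigenvalues of a product of two positive definite matrices are monotone in each factor. Hence $R^{1/2}\Sigma_0R^{1/2}$ has $16r$ eigenvalues of size at least $c\tau a^3$.

By (G3), $A\Sigma_0A'\succeq c\tau a^3rI$. Since $Z=A'(AA')^{-1}$,
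$$Z'\Sigma_0Z\succeq c\tau a^3r\,(AA')^{-2}.$$
By (13), the right side has at least $r/2$ eigenvalues of size at least $c\tau/(ar)=c\tau/\alpha$. ∎

## Appendix

### A. Proof of Lemma 2.3

Let $E=\operatorname{diag}(1,0,\dots,0,1)$. Direct inversion gives
$$R^{-1}=(1-b)^2I+b(\mathcal D-E)+b(1-b)E .$$
This proves the upper bound on $R^{-1}$. The path Laplacian $\mathcal D-E$ has eigenvalues $2-2\cos(\pi j/m)$ for $0\le j<m$. Dropping the last term therefore gives $\lambda_{j+1}\le h(\pi j/m)^2$. Together with (1) and $h\ge\frac12$, this proves item 1.

Since $h$ is nonincreasing on $[0,\pi]$, we have $\sum_{j=0}^{m-1}h(\pi j/m)\le\tau+m\ell$. Also, $\mathrm{Toep}(h)^2\preceq R$, so operator monotonicity of the square root gives $R^{1/2}\succeq\mathrm{Toep}(h)$. This proves item 2.

Let $\hat v_j$ be the Fourier transforms of the unit eigenvectors of $R$. Then $\lambda_j=\int h^2|\hat v_j|^2$ and $\sum_j|\hat v_j|^2=m$. Jensen's inequality gives
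$$\sum_j\min(\sqrt{\lambda_j},h_0)\ge m\int\min(h,h_0).$$
By (1), the set $\{h>y\}$ has normalized measure at most $1/y$, and is empty for $y\ge\tau$. Hence $\int(h-h_0)_+\le\log(\tau/h_0)$, which proves item 3. ∎

### B. Proof of Lemma 2.4

Let $Y_r$ be the best rank-$r$ approximation of $Y=PX+W$. Then $\|Y_r-PX\|_F\le2w$. So $X_+=P'Y_r$ satisfies $\|X_+-X\|_F\le2w$, and its $r$th singular value is at least $\varsigma/2$. It follows that $Y_r=(P+D_+)X_+$ with $P'D_+=0$.

Let $Q_+$ project onto the row space of $X_+$. Then $Y_r=YQ_+$, so $D_+X_+=\Phi WQ_+$ and $\|D_+\|\le2w/\varsigma$. The projections $Q$ and $Q_+$ have equal rank, so
$$\|Q-Q_+\|=\|Q(I-Q_+)\|\le\|X(I-Q_+)\|/\varsigma\le2w/\varsigma .$$
The claim follows from $D_+X-\Phi WQ=D_+(X-X_+)+\Phi W(Q_+-Q)$. ∎
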